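# Which Tasks Survive Self-Supervised Learning in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral theories of same-instance self-supervised learning (SSL) describe the tasks retained by a population optimum. We ask which tasks an efficient algorithm can retain from a finite sample, and find that removing labels costs a square.

When the two-view operator has bounded rank, every supervised statistical-query learner with batch size $N$ can be replaced, in polynomial time, by a label-free algorithm with batch size $\tilde O(N+N^2/m^2)$, where $m$ is the number of views. Its single low-rank representation matches the supervised learner on all tasks at once. For learners that are symmetric in the labels, the overhead is also polynomial in the rank. For gradient descent on the square loss, with any architecture, no rank condition is needed, and the label-free algorithm is self-distillation from a moving-average teacher. We prove that the square is necessary for statistical queries, and that general learners can incur a cost exponential in the rank.

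For Gaussian multi-index views in dimension $d$, we then determine how much of every task survives at each noncritical polynomial budget of $n$ instances and $m$ views with $nm\gg d$. Only two mechanisms matter. Cross-view agreement reveals structure of degree $j$ when $nm^2\gg d^j$, and self-labeling reveals it when $nm\gg d^{j/2}$. A polynomial-time algorithm attains the resulting thresholds, and low-degree lower bounds match them.

## 1 Introduction

Self-supervised learning trains an encoder so that different views of one instance agree, and then reuses it for tasks whose labels it never saw. Luthra et al. (2026) measure how much of a task is retained by the *captured posterior energy* $B(F)$. They show that it governs class geometry and few-shot error. At the population optimum of a whitening objective, it equals the energy of the task posterior in the top eigenspace of the two-view operator. They leave finite samples and imperfect optimization open.

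These constraints can reverse the answer. In Sec. 5, the most stable task stays out of reach until an arbitrarily large power of the dimension, while a barely stable one is learned from a nearly linear number of pairs. The question we study is therefore:

> ***Which tasks can an efficient algorithm retain from $n$ unlabeled instances, and how does $n$ compare with the number of labels it replaces?***

We begin from one inequality. A feature with correlation $\tau$ to some label has cross-view agreement at least $\tau^2$. The correlation is visible in $\tau^{-2}$ labeled examples, and the agreement in $\tau^{-4}$ unlabeled pairs. We make three contributions.

**(i)** We extend this square law from one feature to whole adaptive algorithms, with no parametric model of the data, and show that it is tight (Thms. 3.1 and 3.2, Prop. 3.4).

**(ii)** We show that supervised gradient descent has an exact label-free form, which obeys the same law (Thm. 3.3).

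**(iii)** In Gaussian multi-index models, we find the sample exponent at which each task survives, including the cases where less than the square is paid (Thm. 4.1).

### 1.1 Related Work

**Population and statistical theories of SSL.** Arora et al. (2019), HaoChen et al. (2021), Lee et al. (2021), Johnson et al. (2023) and Luthra et al. (2026) analyze minimizers of a pretraining loss. Such guarantees presuppose that a good minimizer over a rich function class can be found. We study the cost of finding one.

**Replacing labels by views.** Co-training turns a weak predictor into a strong one when the views are independent given the label (Blum and Mitchell, 1998; Balcan and Blum, 2010). This is the closest precedent for Thm. 3.1, which needs no initial predictor, allows the views to share more than the label, and gives the optimal exponent. Balestriero and LeCun (2024) and Luthra et al. (2025) relate supervised and self-supervised *losses*. Thm. 3.3 relates training *trajectories*. Its update resembles BYOL (Grill et al., 2020) and temporal ensembling (Laine and Aila, 2017). Tian et al. (2021) and Arbel et al. (2026) analyze other self-distillation dynamics.

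**Computational thresholds.** Quadratic gaps are known in particular sparse problems (Berthet and Rigollet, 2013; Gao et al., 2017), and our example for the necessity of the square is of this kind. With labels, the thresholds for Gaussian index models are given by the generative exponent and generative leap (Damian et al., 2024, 2025). Sec. 4 borrows from that work the iteration over subspaces and the unfolding of Hermite tensors. For a fixed number of views, our model is also an instance of non-Gaussian component analysis (Diakonikolas et al., 2017). What we add is the reduction to two mechanisms, the dependence on a growing number of views, and the resulting value of $B(F)$.

## 2 Problem Setup

### 2.1 Instances, Views, and Recoverability

An instance $C$ generates $m\ge2$ conditionally i.i.d. views $X^{(1)},\dots,X^{(m)}$. We absorb the clean sample of Luthra et al. (2026) into $C$. Let $X$ be one view and put $\bar g=\mathbb E[g(X)\mid C]$. The two-view operator $T$ on $L^2(P_X)$ satisfies

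$$\|g\|_T^2:=\langle g,Tg\rangle=\mathbb E[g(X^{(1)})g(X^{(2)})]=\mathbb E\,\bar g^2 .$$

When $T$ is compact, its eigenvalues are $1=\lambda_0\ge\lambda_1\ge\cdots$. We write $|\cdot|$ for Euclidean and Frobenius norms.

A *task* is a balanced label $Y=y(C)\in\{\pm1\}$, with posterior $\eta=\mathbb E[Y\mid X]$. Since $\langle g,\eta\rangle=\mathbb E[Y\bar g]$, Cauchy–Schwarz gives

$$|\langle g,\eta\rangle|\le\|g\|_T.\tag{1}$$

For $F=(F_1,\dots,F_r)$, let $B(F)$ be the squared norm of the projection of $\eta$ onto the span of the $F_i$. Centering $F$ does not decrease $B(F)$, and whitening does not change it. For centered and whitened $F$ with $B=B(F)$, Luthra et al. (2026) bound the $s$-shot nearest-centroid error by

$$1-B+\frac{r-B}{s}+\frac{1-B}{1-B+2sB}.$$

A low-rank representation with $B$ near one thus makes the task learnable from few labels.

### 2.2 Efficient Learners

A *statistical query* (SQ) asks for the mean of a $[-1,1]$-valued function and receives any answer within a tolerance $\tau\le1$ (Kearns, 1998). We call $\tau^{-2}$ the *batch size*, since a fresh batch of about that size answers a query.

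A *supervised learner* $\mathcal A$ makes $q$ adaptive queries about $(X,Y)$ with batch size $N=\tau^{-2}$, and outputs a predictor $h$ with values in $[-1,1]$. Let $\mathrm{Risk}_{\mathcal A}(Y)$ be the supremum of $\mathbb E(Y-h(X))^2$ over all valid answers. A *label-free SQ algorithm* queries $(X^{(1)},X^{(2)})$ instead. Statements about randomized SQ algorithms apply to each setting of their random bits.

In Sec. 4 we also use the low-degree model (Hopkins, 2018). The *degree-$D$ advantage* between laws $\mathbb P$ and $\mathbb Q$ is the supremum of $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|/\sqrt{\mathrm{Var}_{\mathbb Q}f}$ over polynomials of degree at most $D$. Vanishing advantage at degree $d^{\Omega(1)}$ is standard evidence that no efficient test exists.

## 3 The Square Law and Its Consequences

### 3.1 Removing the Labels from Any Learner

Call a positive integer $K$ an *effective rank* at batch size $N$ if

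$$\sum_{j\ge0}\log(1+1600K^2N\lambda_j)\le K.$$

If $T$ has rank $R$, one may take $K=O(R\log(2RN))$. If its eigenvalues decay exponentially, one may take $K=O(\log^2 (2N))$.

**Theorem 3.1 (Square law).** *Let $\mathcal A$ be a supervised learner with $q$ queries and batch size $N$. Let $K$ be an effective rank and $\varepsilon\in(0,1)$. There is a label-free algorithm that uses $q$ batches of*

$$n=O\!\Big(K^5\Big(N+\frac{N^2}{m^2}\Big)\log 2q\Big)$$

*instances, and one further batch of $(K/\varepsilon)^{O(1)}$ instances. Its running time is $e^{O(K)}$ times a polynomial in $n$, $m$, $1/\varepsilon$ and the running time of $\mathcal A$. With probability at least $0.99$, it outputs a representation $F$ of rank at most $24\,\mathrm{Tr}(T)/\varepsilon^2$ such that*

$$1-B(F)\le \mathrm{Risk}_{\mathcal A}(Y)+\varepsilon\qquad\text{for every task }Y.$$

For bounded rank, the time is polynomial and the batch size with two views is $\tilde O(N^2)$. Every task that $\mathcal A$ could learn then survives in a representation whose rank does not depend on $N$. With $\sqrt N$ views, an unlabeled instance is worth as much as a labeled one, up to logarithms.

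The algorithm uses (1) to recognize queries whose answers follow from earlier answers, whatever the task. It guesses the remaining answers, and a determinant bounds the number of guesses.

### 3.2 Polynomial Time for Symmetric Learners

Suppose $C$ takes $R$ values with probabilities $\pi_c$, and encode it as $\mathbf y=e_C/\sqrt{\pi_C}$. A *multiclass learner* asks for vectors $v(g)=\mathbb E[g(X)\mathbf y]$, where $|g|\le1$, up to Euclidean error $\tau$. It may also ask label-free queries about $X$. Note that $\langle v(g),v(g')\rangle=\langle g,Tg'\rangle$.

**Theorem 3.2 (Simulation up to rotation).** *There is a polynomial-time procedure that answers $q$ adaptive queries of a multiclass learner from batches of $(R\log 2N)^{O(1)}N^2\log 2q$ unlabeled pairs. With probability at least $0.99$, there is a single orthogonal matrix $O$ such that all answers are valid for the label $O\mathbf y$.*

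Hence any guarantee that holds under every rotation of the label vectors also holds without labels, at polynomial cost in the number of classes.

### 3.3 Gradient Descent Is Self-Distillation

For gradient descent, we can drop the rank condition and describe the algorithm explicitly. Let $F_\theta$ be an $\mathbb R^r$-valued network with $P$ parameters, satisfying $|F_\theta(x)|\le1$ and $|\partial_{\theta_l}F_\theta(x)|\le1$. Put $\Sigma_\theta=\mathbb EF_\theta F_\theta^\top$. A linear head $W=(W_1,\dots,W_r)$ with weight decay $\omega\in(0,1]$ has loss

$$\mathcal L(\theta,W)=\tfrac12\sum_{i,j}(\Sigma_\theta+\omega I)_{ij}\langle W_i,W_j\rangle-\sum_i\langle W_i,v(F_{\theta,i})\rangle .$$

Up to a constant, this is $\frac12\mathbb E|WF_\theta(X)-\mathbf y|^2+\frac\omega2|W|^2$. For arbitrary $C$, we use the same formula with $v(g)=\bar g\in L^2(P_C)$. We allow the head one spare output whose target is zero.

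A *supervised run at precision $\tau$* starts from $W=0$. It updates $W$ with step size $\alpha\le1/2$, using gradients accurate to $\tau$. It updates $\theta$ by any optimizer, using partial derivatives accurate to $\tau|W|$. The latter is the error scale of $N=\tau^{-2}$ labeled examples, since the label term of one example has second moment at most $|W|^2$.

The label-free algorithm keeps a teacher $H_t$ with $H_0=0$. Let $\widehat{\mathbb E}$ denote the average over a fresh batch of pairs. The algorithm computes

$$\hat\Sigma_t=\widehat{\mathbb E}\,F_{\theta_t}(X^{(1)})F_{\theta_t}(X^{(1)})^\top,\qquad \hat M_t=\widehat{\mathbb E}\,H_t(X^{(1)})H_t(X^{(2)})^\top .$$

It gives the optimizer the derivatives

$$\widehat{\mathbb E}\big\langle\partial_{\theta_l}F_{\theta_t}(X^{(1)}),\ \hat M_tF_{\theta_t}(X^{(1)})-H_t(X^{(2)})\big\rangle,\tag{2}$$

and updates the teacher by

$$H_{t+1}=\big(I-\alpha(\hat\Sigma_t+\omega I)\big)H_t+\alpha F_{\theta_t}.\tag{3}$$

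**Theorem 3.3 (Label-free gradient descent).** *For every two-view distribution, (2)–(3) with exact expectations produces the same parameters $\theta_t$ as exact supervised training. With batches of $O(\omega^{-4}N^2\log(2Pt_{\max}))$ pairs, with probability at least $0.99$, the parameters $(\theta_t)_{t\le t_{\max}}$ are those of a supervised run at precision $N^{-1/2}$.*

The update has a stop-gradient, a linear predictor and a moving-average teacher. The teacher represents the head of a supervised network whose labels are never observed.

### 3.4 Both Costs Are Necessary

**Proposition 3.4.**

*(a) Let $s$ be prime and $2\le t<s$. There is a family of distributions with $C=Y$ on which a supervised learner with $s^2$ queries and batch size $N=16s$ has zero risk. Consider any label-free SQ algorithm with at most $s^{t-2}$ queries, batch size at most $N^2/(512t^2)$, and output rank $r\le s$. It has $B(F)\le2rt/s$ on all but a fraction $2/s$ of the family.*

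*(b) For each $k$, there is a family with $\mathrm{rank}\,T=2k+2$ on which a supervised learner with $k$ queries and batch size $9k^2$ has zero risk. Any label-free SQ algorithm whose query count, batch size and output rank are at most $2^{k/4}$ has $B(F)\le\frac12+o(1)$ on a $1-o(1)$ fraction of the family.*

In both families the task lies in the eigenspace of $T$ with eigenvalue one, so the population theory predicts perfect survival.

## 4 Survival Thresholds in Multi-Index Models

The square law is a worst-case statement. We now compute the cost of each task in a standard model of feature learning.

### 4.1 Gaussian Multi-Index Views

Fix a law of $(C,Z)$ with $Z\sim\mathcal N(0,I_p)$. For an unknown $U\in\mathbb R^{d\times p}$ with orthonormal columns, let

$$X^{(v)}=UZ^{(v)}+(I-UU^\top)\xi^{(v)}.$$

The $Z^{(v)}$ are i.i.d. given $C$, and the $\xi^{(v)}$ are independent standard Gaussian vectors. A single view is $\mathcal N(0,I_d)$ and carries no information about $U$.

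Let $d\to\infty$ with $n=\lceil d^\kappa\rceil$ instances. The number of views is either fixed, in which case we set $\mu=0$, or $m=\lceil d^\mu\rceil$ with $\mu>0$. Assume $\kappa>0$ and $\kappa+\mu>1$, and that neither $\kappa+2\mu$ nor $2\kappa+2\mu$ is an integer. Put

$$a=\lfloor\kappa+2\mu\rfloor,\qquad b=\lfloor2\kappa+2\mu\rfloor .$$

### 4.2 Two Mechanisms and the Reachable Subspace

For a subspace $S\subseteq\mathbb R^p$, let $\mathcal P_j(S)$ be the span of the products $f(z_S)h(z_{S^\perp})$, where $f$ is any polynomial and $h$ is a Hermite polynomial of degree between $1$ and $j$. Call $S$ *closed* if both of the following hold.

- **(A) No further agreement.** $\mathbb E[g(Z^{(1)})g(Z^{(2)})]=0$ for all $g\in\mathcal P_a(S)$. Equivalently, $\bar g=0$ for these $g$.
- **(B) No further self-labeling.** $\mathbb E[g(Z^{(1)})f(Z^{(2)}_S,\dots,Z^{(m)}_S)]=0$ for all $g\in\mathcal P_b(S)$ and all polynomials $f$. If $\mu>0$, this is required for every finite number of views.

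App. A.5 shows that there is a least closed subspace $S^\star$. Define

$$B^\star=\mathbb E\big[\,\mathbb E[Y\mid Z_{S^\star}]^2\,\big].$$

### 4.3 Recoverability at a Polynomial Budget

**Theorem 4.1 (Survival thresholds).** *Fix a task and $\varepsilon>0$.*

*(i) A polynomial-time label-free algorithm finds, for every $U$, a subspace $V$ with $\|\Pi_V-\Pi_{US^\star}\|_{\rm op}\to0$ in probability. The nonconstant Hermite polynomials on $V$, up to a constant degree, form a centered and whitened representation with $B(F)\ge B^\star-\varepsilon$ with probability tending to one.*

*(ii) There are $c>0$ and laws $\mathbb P,\mathbb Q$ whose degree-$d^c$ advantage tends to zero, with the following property. Suppose an algorithm outputs, for uniformly random $U$, a whitened $F$ of rank $d^{o(1)}$ with $B(F)\ge B^\star+\varepsilon$ with non-vanishing probability. Then, with polynomial overhead, it distinguishes $\mathbb P$ from $\mathbb Q$ with non-vanishing advantage.*

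*(iii) Suppose $m=2$ and $T$ is Hilbert–Schmidt. Every label-free SQ algorithm with polynomially many queries, batch size $n$ and output rank $d^{o(1)}$ has $B(F)\le B^\star+o(1)$ for some $U$.*

Thus $B^\star$ replaces the spectral overlap of the population theory when computation is limited. In the low-degree model, nothing improves on alternating agreement and self-labeling.

To compare with labels, let $S_Y(k)$ be the least subspace $S$ such that $\mathbb E[g(Z)\mid Y]=0$ for all $g\in\mathcal P_k(S)$. For $k\ge2$, this is the subspace that the leap decomposition of Damian et al. (2025) reaches with about $N=d^{k/2}$ labeled examples.

**Corollary 4.2.** *If $\kappa+2\mu>k$, that is, if $nm^2$ exceeds $N^2$ by a power of $d$, then $S_Y(k)\subseteq S^\star$ for every task.*

In these models, the square law therefore holds in polynomial time with no condition on the spectrum.

## 5 Examples

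**One hidden direction pays the full square.** Let $p=1$, and let $k$ be the least positive degree with $\mathbb E[h_k(Z)\mid C]\neq0$. Condition (B) holds trivially for $S=\{0\}$, and (A) holds exactly when $a<k$. The threshold is therefore $nm^2=d^k$.

For example, suppose the augmentation flips the sign of $Z$ at random while $\mathbb E[Z^2\mid C]$ varies. Then $k=2$. Learning the direction takes about $d$ examples labeled by $C$, or $d^2$ pairs, or $d$ instances with $\sqrt d$ views each.

**Stability does not determine the order of survival.** Take $m=p=2$ and $k\ge3$. Choose $|h|\le1/2$ whose first nonzero Hermite coefficient has degree $k$. Let $C_1,C_2$ be independent signs. For small $\beta>0$, let $Z$ given $C$ have density

$$1+\beta C_1\tanh z_1+C_2h(z_2)$$

relative to the Gaussian law. The task $C_2$ has posterior $h(z_2)$, which is the top nonconstant eigenfunction of $T$. The rank-one population optimum captures it entirely.

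However, for $1<\kappa<k$, the line $\mathbb Re_1$ is closed and $\{0\}$ is not. Hence $B^\star=0$ for $C_2$, while the much less stable posterior of $C_1$ is fully recovered.

**A weak cue halves the exponent.** In the same example, set $C_1=C_2$. Now $\mathbb Re_1$ violates (B) as soon as $b\ge k$, because $z_1$ in one view labels $h_k(z_2)$ in the other. The threshold for $e_2$ drops from $d^k$ to $d^{k/2}$, however small the fixed $\beta$ is.

## 6 Discussion and Limitations

Whether a task survives depends both on its stability and on whether an algorithm can reach it. The square law bounds the cost of reaching it, and in multi-index models two mechanisms determine that cost exactly.

Our lower bounds concern SQ and low-degree algorithms, not all polynomial-time algorithms. Sec. 3 compares against worst-case query errors, which can be more harmful than sampling noise, and we have not optimized the powers of $K$. Thms. 3.2 and 3.3 simulate training on the whole variable $C$ that the views share. Coarser labels are covered by Thm. 3.1. The teacher in (3) averages functions rather than weights, so it must store past networks. Sec. 4 assumes fixed latent dimension and nuisance that is independent across views. We report no experiments.

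## A Proofs

### A.1 Proof of Theorem 3.1

Guessing a few answers follows Ben-David et al. (2009), and the determinant count is the elliptical potential argument (Abbasi-Yadkori et al., 2011). Put $\delta=\tau/(40\sqrt K)$.

**Estimating agreement.** For $k\le K$ functions $g_i$ bounded by one, let

$$Q(c)=\Big\|\sum_i c_ig_i\Big\|_T^2+\delta^2|c|^2.$$

For $u=\sum c_ig_i$, let $\xi$ be the product of the averages of $u$ over two disjoint sets of $m'=\lfloor m/2\rfloor$ views. Then $\mathbb E\xi=\|u\|_T^2$. Define $\hat Q$ by replacing $\|u\|_T^2$ with the batch mean of $\xi$.

If $Q(c)=1$, then $\|u\|_T\le1$ and $u^2\le\Lambda:=K/\delta^2=1600K^2N$. Hence $|\xi|\le\Lambda$ and

$$\mathbb E\xi^2=\mathbb E\big(\bar u^2+\mathrm{Var}(u\mid C)/m'\big)^2\le2\Lambda+2\Lambda^2/m'^2 .$$

By Bernstein's inequality, $|\hat Q(c)-1|\le1/4$ except with probability $2\exp(-\Omega(n/(\Lambda+\Lambda^2/m^2)))$. The sphere $\{Q=1\}$ has a $1/4$-net of size at most $9^K$, and the norm of a quadratic form is at most twice its largest absolute value on that net. For the stated $n$, we obtain

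$$\tfrac12Q\le\hat Q\le\tfrac32Q\tag{4}$$

except with probability $e^{-K}/(1000q)$. With the same failure probability, the batch estimates the mean of a given $[-1,1]$-valued function of $X$ within $\tau/2$.

**The simulation.** We run $\mathcal A$ on a tree of branches, using one fresh batch per level. Each branch stores earlier query functions $b_1,\dots,b_k$, called *anchors*, together with guesses $a_1,\dots,a_k$.

Write the next query as $g_0(x)+yg(x)$ with $|g_0|,|g|\le1$. Estimate $\mathbb Eg_0$ within $\tau/2$. It remains to answer $\langle g,\eta\rangle$ within $\tau/2$. Let

$$s^2=\min_c\Big\{\Big\|g-\sum_ic_ib_i\Big\|_T^2+\delta^2(1+|c|^2)\Big\},$$

and let $\hat s^2$ and $\hat c$ be the minimum and minimizer of the empirical version. By (4),

$$\hat s^2\le\tfrac32s^2,\qquad \Big\|g-\sum_i\hat c_ib_i\Big\|_T+\delta|\hat c|\le2\hat s.\tag{5}$$

Put $\hat a=\sum\hat c_ia_i$.

- If $\hat s\le\tau/4$, answer $\hat a$.
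- Otherwise make $g$ an anchor. Cover $[\hat a-2\hat s,\hat a+2\hat s]$ to accuracy $\delta/\sqrt K$ by $\lceil2\hat s\sqrt K/\delta\rceil$ points. Create one branch for each point, using it as both the guess and the answer.

**Counting branches.** At a new anchor, $\hat s>10\sqrt K\delta$. So the number of children is at most $0.3\,\hat s^2/\delta^2\le s^2/\delta^2$, and also $s^2/\delta^2>e$.

Let $G$ be the $T$-Gram matrix of the first $k\le K$ anchors of a branch. Each $s^2$ is a Schur complement in $G+\delta^2I$. The map $c\mapsto\sum c_ib_i$ has norm at most $\sqrt K$, so the ordered eigenvalues of $G$ are at most $K\lambda_j$. Therefore

$$\prod_{\text{anchors}}\frac{s^2}{\delta^2}=\det(I+G/\delta^2)\le\prod_j(1+K\lambda_j/\delta^2)\le e^K .$$

Each factor on the left exceeds $e$, so every branch has fewer than $K$ anchors. A uniformly random descent reaches each node with probability at least $e^{-K}$, so each level has at most $e^K$ nodes. By induction and a union bound, all estimates hold with probability at least $0.998$.

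**Every task has a valid branch.** Fix $Y$, and suppose a branch has $|a_i-\langle b_i,\eta\rangle|\le\delta/\sqrt K$ for all $i$. By (1) and (5), $|\hat a-\langle g,\eta\rangle|\le2\hat s$. Either this is at most $\tau/2$, or some child has a guess within $\delta/\sqrt K$. So some leaf is a valid run of $\mathcal A$ on $Y$. Its output $h$ satisfies

$$1-\|\eta\|^2+\|\eta-h\|^2=\mathbb E(Y-h)^2\le\mathrm{Risk}_{\mathcal A}(Y).\tag{6}$$

**Compression.** We select leaf outputs $h_1,h_2,\dots$, with repetition allowed. Given those selected so far, put $\mathcal R=(I+\sum_ih_i\otimes h_i)^{-1}$. For any leaf output $h$,

$$\mathcal Rh=h-\sum_ic_ih_i,\qquad c=(I+\Gamma)^{-1}(\langle h_i,h\rangle)_i,$$

where $\Gamma$ is the ordinary Gram matrix of the $h_i$.

The extra batch estimates all ordinary and $T$-inner products between leaf outputs to accuracy $(\varepsilon/K)^{O(1)}$, by Hoeffding's inequality. Since $I+\Gamma\succeq I$, this gives $\|\mathcal Rh\|_T^2$ within $\varepsilon^2/12$ during the first $O(K/\varepsilon^2)$ rounds. Select any $h$ whose estimate exceeds $\varepsilon^2/6$, and stop when there is none.

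By the Sherman–Morrison formula, selecting $h$ decreases $\mathrm{Tr}(T\mathcal R)$ by

$$\frac{\|\mathcal Rh\|_T^2}{1+\langle h,\mathcal Rh\rangle}\ge\frac{\varepsilon^2}{24}.$$

So there are at most $24\,\mathrm{Tr}(T)/\varepsilon^2$ rounds, and $\mathrm{Tr}\,T\le K$ by the definition of $K$.

Let $F$ list the selected functions. At the end, $\|\mathcal Rh\|_T\le\varepsilon/2$ for every leaf output. Also $0\preceq\mathcal R\preceq I$, and $\mathcal R$ is the identity on the orthogonal complement of the span of $F$. Using (1),

$$\|\eta\|^2-B(F)\le\langle\eta,\mathcal R\eta\rangle\le\langle\eta-h,\mathcal R(\eta-h)\rangle+2\langle\eta,\mathcal Rh\rangle\le\|\eta-h\|^2+\varepsilon .$$

Together with (6), this proves the theorem. ∎

### A.2 Proof of Theorem 3.2

Queries about $X$ alone are answered by batch means. Choose $K=O(R\log(2RN))$ to be an effective rank for the tolerance $\tau'=\tau/(2K)$. Apply the anchor rule of A.1 with $\tau'$ and $\delta=\tau'/(40\sqrt K)$, without guesses or branching. There are fewer than $K$ anchors.

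Let $V$ be the matrix with columns $v(b_i)$. For any matrix $W$ of the same shape,

$$\min_{O\text{ orthogonal}}|W-OV|^2\le\big|(W^\top W)^{1/2}-(V^\top V)^{1/2}\big|^2\le\|W^\top W-V^\top V\|_1 .$$

For the first inequality, the minimum equals $|W|^2+|V|^2-2\|WV^\top\|_1$. By polar decomposition, $\|WV^\top\|_1$ is the trace norm of the product of the two square roots, which is at least its trace. The second inequality is that of Powers and Størmer (1970).

Whenever an anchor is added, estimate $V^\top V$ from the pairs within $\delta^2/(2\sqrt K)$ in Frobenius norm. This takes $K^{O(1)}N^2\log2q$ pairs. Factor the nearest positive semidefinite matrix of rank at most $R$ as $W^\top W$. It is within $\delta^2$ of $V^\top V$ in trace norm, so $W$ is within $\delta$ of a rotation of $V$.

The previous $W$ had the same property. Solving an orthogonal Procrustes problem therefore rotates the new $W$ so that its old columns move by at most $2\delta$ in Frobenius norm. Answer a new anchor by its column, and any other query by $W\hat c$.

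Let $O$ satisfy $|W-OV|\le\delta$ at the end. Every earlier $W$ is within $2K\delta$ of the corresponding columns of $OV$, so the answers to anchors are valid. For any other query, (5) gives $|v(g)-V\hat c|+\delta|\hat c|\le\tau'/2$. Hence

$$|W\hat c-Ov(g)|\le2K\delta|\hat c|+|V\hat c-v(g)|\le K\tau'\le\tau.\qquad∎$$

### A.3 Proof of Theorem 3.3

Put $W_{t,i}=v(H_{t,i})$. Applying the linear map $v$ to (3) gives the gradient step for $W$, with $\hat\Sigma_t$ in place of $\Sigma_{\theta_t}$. Moreover,

$$M_t:=W_t^\top W_t=\mathbb E\,H_t(X^{(1)})H_t(X^{(2)})^\top,\qquad \sum_i\langle W_{t,i},v(\partial F_i)\rangle=\mathbb E\langle\partial F(X^{(1)}),H_t(X^{(2)})\rangle .$$

With exact expectations, (2) therefore equals $\partial_{\theta_l}\mathcal L$. This proves the first claim.

For the second, let $s_t=1-(1-\alpha\omega)^t$ and $\delta=\omega^2\tau^2/16$. Since $0\preceq\hat\Sigma_t\preceq I$, induction gives $|H_t(x)|\le s_t/\omega$.

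Consider the batch means of $FF^\top$, $\partial F\,F^\top$, $H_t(X^{(1)})H_t(X^{(2)})^\top$ and $\langle\partial F(X^{(1)}),H_t(X^{(2)})\rangle$. By Hoeffding's inequality in Hilbert space and a union bound, their errors are at most $\delta$, $\delta$, $\delta s_t^2/\omega^2$ and $\delta s_t/\omega$, at all steps and for all parameters.

Give the spare output the weights $w_t=(\tau s_t/4)e_1$. This is a gradient step with error of norm

$$|\Sigma_{\theta_t}w_t+(\omega\tau/4)e_1|\le\tau/2.$$

The other outputs have gradient error $|W_t(\hat\Sigma_t-\Sigma_{\theta_t})|\le\delta/\omega\le\tau/2$. So the head update is valid.

The enlarged head has Gram matrix $M_t+w_tw_t^\top$. Hence (2) differs from the true partial derivative by at most

$$3\delta s_t/\omega^2+|w_t|^2\le\tau^2s_t/4=\tau|w_t| .$$

This is at most $\tau$ times the norm of the enlarged head. ∎

### A.4 Proof of Proposition 3.4

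We use a standard counting argument (Szörényi, 2009).

**Lemma A.1.** *Suppose $\|\Delta_\theta\|^2\le\beta$, and $|\langle\Delta_\theta,\Delta_{\theta'}\rangle|\le\sigma^2/2$ for $\theta\ne\theta'$. If $\|\phi\|\le1$, at most $2\beta/\sigma^2$ indices have $|\langle\phi,\Delta_\theta\rangle|>\sigma$.*

*Proof.* If there are $L$ such indices, then with suitable signs $L^2\sigma^2\le\|\sum\pm\Delta_\theta\|^2\le L\beta+L^2\sigma^2/2$. ∎

Suppose the pair densities are $p_0+\Delta_\theta$ relative to a fixed probability measure. Answer every query according to $p_0$. The queries and output then do not depend on $\theta$, and the lemma counts the $\theta$ for which some answer is invalid.

**(a)** Let $\theta$ range over the graphs of polynomials of degree at most $t$ over $\mathbb F_s$. These are $s^{t+1}$ subsets of size $s$ among $s^2$ coordinates, with pairwise intersections at most $t$. Put $\eta_\theta(x)=\mathrm{sign}\sum_{j\in\theta}x_j$. Given $Y$, a view is a standard Gaussian vector conditioned on $\eta_\theta=Y$.

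The mean of $Y\,\mathrm{sign}(x_j)$ is $\frac2\pi\arcsin s^{-1/2}$ for $j\in\theta$ and zero otherwise. Tolerance $1/(4\sqrt s)$ therefore reveals $\theta$.

The pair density is $1+\eta_\theta\otimes\eta_\theta$. For $\theta\ne\theta'$,

$$0\le\langle\eta_\theta,\eta_{\theta'}\rangle\le\tfrac2\pi\arcsin(t/s)\le t/s.$$

By the lemma with $\sigma^2=2t^2/s^2$, each answer is invalid for at most $s^2$ sets. Now apply the lemma to the $\eta_\theta$, with $\sigma^2=2t/s$ and $\phi$ ranging over an orthonormal basis of the output. This gives $B(F)\le2rt/s$ for all but $rs$ sets. The exceptional fraction is at most $(s^t+s^2)/s^{t+1}\le2/s$.

**(b)** Let $\theta\in\{\pm1\}^k$, $\theta_0=1$ and $\chi_\theta(x)=\prod_{j:\theta_j=-1}x_j$. The instance is $(J,\sigma)$. Here $\sigma$ is an independent uniform sign, and $J$ equals $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,k\}$.

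A view is $(J,u,x)$ with $x$ uniform on $\{\pm1\}^k$. We set $u=\sigma$ if $J\ge1$, and $u=\sigma\chi_\theta(x)$ if $J=0$. The task is $Y=\sigma\theta_J$. Since $\mathbb E[Yu\mathbf 1_{J=j}]=\theta_j/(2k)$ for $j\ge1$, tolerance $1/(3k)$ reveals $\theta$ and hence $Y$.

Take as reference the pair law in which the two views are independent on $\{J=0\}$ and unchanged elsewhere. The pair density is

$$1+\mathbf 1_{J=0}\,uu'\chi_\theta(x)\chi_\theta(x').$$

These perturbations are orthogonal, so all answers are valid except for $O(2^{k/2})$ values of $\theta$.

The one-view law does not depend on $\theta$, and the functions $\mathbf 1_{J=0}\eta_\theta$ are orthogonal. By Bessel's inequality, their squared projections onto the output average at most $2^{-3k/4}$. The remaining part of $\eta_\theta$ has squared norm $1/2$. Markov's inequality and the triangle inequality finish the proof. ∎

### A.5 The Least Closed Subspace

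Let $\mathbf h_\ell$ be the Hermite tensor of order $\ell$, normalized so that $\mathbb E\langle E,\mathbf h_\ell(X)\rangle^2=|E|^2$ for symmetric $E$. Then

$$\mathbb E[\mathbf h_\ell(X)\mid C]=U^{\otimes\ell}\,\mathbb E[\mathbf h_\ell(Z)\mid C].\tag{7}$$

Fix a degree $D$. Let $s=m-1$ if $\mu=0$, and $s=D$ otherwise. For a subspace $V\subseteq\mathbb R^d$ of dimension at most $p$, define

$$\Phi_{ij}=\big(\Pi_{V^\perp}^{\otimes j}\otimes\Pi_V^{\otimes i}\big)\mathbf h_{i+j},\qquad \Psi=(\Pi_V^{\otimes i}\mathbf h_i)_{0\le i\le D},\qquad M_{ij}=\mathbb E[\bar\Phi_{ij}\otimes\bar\Psi^{\otimes s}].$$

Regard $\Phi_{ij}$ and $M_{ij}$ as matrices whose row index is the first tensor index. Put

$$A(V)=\sum_{i=0}^D\Big(\sum_{j=1}^a\mathbb E\,\bar\Phi_{ij}\bar\Phi_{ij}^\top+\sum_{j=1}^bM_{ij}M_{ij}^\top\Big).$$

By (7), uniformly in $d$,

$$|A(V)|=O(1),\qquad |A(V)-A(V')|=O(\|\Pi_V-\Pi_{V'}\|_{\rm op}).\tag{8}$$

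Also $A(US)=UA_0(S)U^\top$, where $A_0(S)\succeq0$ is the same matrix computed in $\mathbb R^p$. Its range lies in $S^\perp$ and increases with $D$. By conditional independence of the views, $S$ is closed exactly when $A_0(S)=0$ for every $D$.

Suppose $S\subseteq S'$ with $S'$ closed, and let $e\perp S'$. An entry of $e^\top\Phi_{ij}$ contracts $\mathbf h_{i+j}$ with $e$, with $i$ vectors in $S$, and with $j-1$ other vectors. Split those other vectors along $S'\oplus S'^\perp$. Each resulting term has between $1$ and $j$ vectors in $S'^\perp$, so the entry lies in $\mathcal P_j(S')$. The entries of $\Psi$ are polynomials on $S'$. Conditions (A) and (B) for $S'$ now give $A_0(S)e=0$. Thus $\mathrm{ran}\,A_0(S)\subseteq S'$.

Starting from $\{0\}$, repeatedly replace $S$ by $S+\mathrm{ran}\,A_0(S)$, with $D$ large enough that the range is maximal. After at most $p$ steps, this reaches a closed subspace contained in every closed subspace. That subspace is $S^\star$, and one finite $D$ serves for all steps.

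The same argument, with $C$ replaced by $Y$ and only condition (A), shows that $S_Y(k)$ exists. If $a\ge k$, then (A) gives $\mathbb E[g\mid Y]=\mathbb E[\bar g\mid Y]=0$ on $\mathcal P_k(S^\star)$. This proves Cor. 4.2. ∎

### A.6 Proof of Theorem 4.1(i)

**Conditional variances.** Let $g$ be a polynomial on $\mathbb R^d$ of degree at most $D+b$. Expand it as $\sum_\alpha h_\alpha(Z)g_\alpha(\xi)$ in orthonormal Hermite polynomials of $Z$. Cauchy–Schwarz gives

$$\mathbb E[g(X)^2\mid C]\le\Lambda_C\,\mathbb Eg(X)^2,\qquad \Lambda_C=\sum_{|\alpha|\le D+b}\mathbb E[h_\alpha(Z)^2\mid C].$$

All moments of $\Lambda_C$ are finite and independent of $d$. In particular, $|\bar\Phi_{ij}|^2\le\Lambda_C$, and $\Phi_{ij}(X)$ has conditional covariance at most $\Lambda_CI$. Its rows lie in a fixed space of dimension $O(d^{j-1})$.

**A product bound.** Let $G_1,G_2$ be independent matrices with $d$ rows lying in a space of dimension $d'$. Suppose they have means $M_1,M_2$ and covariances at most $\sigma_1^2I,\sigma_2^2I$. For a unit vector $u$,

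$$\mathbb E|(G_1G_2^\top-M_1M_2^\top)u|^2\le d\sigma_1^2|M_2|^2+\sigma_2^2|M_1|^2+dd'\sigma_1^2\sigma_2^2 .\tag{9}$$

Indeed, with $E_i=G_i-M_i$, the three terms $E_1M_2^\top u$, $M_1E_2^\top u$ and $E_1E_2^\top u$ are uncorrelated. Summing coordinate variances bounds each of them.

**Estimating $A(V)$.** We use $\Theta(n)$ fresh instances.

For $\mathbb E\bar\Phi_{ij}\bar\Phi_{ij}^\top$, let $G_1,G_2$ be the averages of $\Phi_{ij}$ over two disjoint halves of an instance's views, and average $G_1G_2^\top$ over instances. Apply (9) given $C$. The mean squared error on a unit vector is

$$O\big((1+d/m+d^j/m^2)/n\big).$$

For $M_{ij}$, form $\Psi(X^{(1)})\otimes\cdots\otimes\Psi(X^{(s)})$, which has bounded dimension and bounded moments. Tensor it with the average of $\Phi_{ij}$ over the other views, and average over instances. Condition on the instances and on their first $s$ views. The conditional mean is within $O(1/n)$ of $M_{ij}$ in mean square. The conditional covariance is at most $\sigma^2I$, with $\mathbb E\sigma^2=O(1/(nm))$. By (9), the product of two independent copies estimates $M_{ij}M_{ij}^\top$ with mean squared error, on a unit vector,

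$$O\big(1/n+d/(nm)+d^j/(nm)^2\big).$$

Summing gives an unbiased estimate $A+\Delta$. For every unit $u$, both $\mathbb E|\Delta u|^2$ and $\mathbb E|\Delta^\top u|^2$ are at most

$$\zeta=O\Big(\frac1n+\frac d{nm}+\frac{d^a}{nm^2}+\frac{d^b}{(nm)^2}\Big)=d^{-\Omega(1)} .$$

**Removing the noise.** As in the noisy power method (Hardt and Price, 2014), multiply $L$ independent estimates. Choose the constant $L$ so that $d\zeta^L\le\zeta$, and expand the product into words in $A$ and the $\Delta_l$.

Multiplying on either side by an independent $\Delta_l$ multiplies the mean squared Frobenius norm by at most $\zeta$. A word containing both kinds of letter therefore has mean square $O(\zeta)$, by working outward from an $A$ and using (8). The word with no $A$ has mean square at most $d\zeta^L$. So the product is within $d^{-\Omega(1)}$ of $A(V)^L$ with probability tending to one.

**Iteration.** Start from $V=\{0\}$. Symmetrize the product, and add to $V$ its eigenvectors with eigenvalue above $1/\log d$. Repeat $p$ times with fresh data.

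Suppose $V$ is within $d^{-\Omega(1)}$ of $US$. By (8), the matrix is within $d^{-\Omega(1)}$ of $UA_0(S)^LU^\top$, whose nonzero eigenvalues do not depend on $d$. By the Davis–Kahan theorem, the new $V$ is within $d^{-\Omega(1)}$ of $U(S+\mathrm{ran}\,A_0(S))$. So the final $V$ converges to $US^\star$. All tensors have bounded order, so the time is polynomial.

Choose orthonormal bases of $V$ and $US^\star$ that differ by $o(1)$. The corresponding Hermite polynomials of degree at most $\ell$ then differ by $o(1)$ in $L^2$. Hence $B(F)$ tends to the energy of $\mathbb E[Y\mid Z_{S^\star}]$ in degrees at most $\ell$. This exceeds $B^\star-\varepsilon$ for a large constant $\ell$. ∎

### A.7 Proof of Theorem 4.1(ii) and (iii)

Write $S=S^\star$, and reveal the restriction of $U$ to $S$. Call the coordinates along $US$ *inside* and the others *outside*. The rest of $U$ is a uniformly random frame $U_\perp$ in the outside space. For a function $f$, put $f^\perp=f-\mathbb E[f\mid\text{inside}]$. If $\Pi_F$ projects onto the span of $F$, then

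$$\sqrt{B(F)}\le\sqrt{B^\star}+\|\Pi_F\eta^\perp\|.\tag{10}$$

Let $\mathbb P$ be the law of $2n$ instances. Let $\mathbb Q$ be obtained from it by replacing all outside coordinates with independent standard Gaussians.

**The advantage vanishes.** In this proof let $D=\lfloor d^c\rfloor$. Let $J$ assign a degree $j_v$ to each view, with total $|J|\le D$, and put

$$\mathbf a_J=\mathbb E\Big[\bigotimes_v\mathbf h_{j_v}(Z^{(v)}_{S^\perp})\ \Big|\ \text{all inside coordinates}\Big].$$

Expand a test polynomial in Hermite tensors of the outside coordinates. By Cauchy–Schwarz, the squared advantage is at most

$$\sum_{1\le|J|\le D}\mathbb E\big|\mathbb E_{U_\perp}U_\perp^{\otimes|J|}\mathbf a_J\big|^2\le\sum_{1\le|J|\le D}\mathbb E\rho^{|J|}\ \mathbb E|\mathbf a_J|^2 .$$

Here $\rho=\|U_\perp^\top U_\perp'\|_{\rm op}$ for an independent copy $U_\perp'$.

Each entry of $U_\perp^\top U_\perp'$ is distributed as a coordinate of a random unit vector. Hence $\mathbb E\rho^{|J|}\le O(D/d)^{|J|/2}$. At most $D$ views have positive degree, so Jensen, Hölder and Gaussian hypercontractivity give $\mathbb E|\mathbf a_J|^2\le(2pD)^{|J|}$. Each term is thus at most $x^{|J|}$, where $x=O(D^{3/2}/\sqrt d)$.

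Polynomials are dense in every Gaussian $L^t$ space with $t<\infty$, so (A) and (B) extend to bounded functions of the inside coordinates. Since $\mathbf a_J$ factors over instances, it vanishes in two cases:

- some view has degree between $1$ and $a$, by (A) and independence given $C$;
- some instance has exactly one view of positive degree, and that degree is at most $b$, by (B).

The squared advantage is therefore at most

$$\Big(1+2mx^{b+1}+\sum_{t\ge2}(2mx^{a+1})^t\Big)^{2n}-1 .$$

Since $b+1>2\kappa+2\mu$ and $a+1>\kappa+2\mu$, both $nmx^{b+1}$ and $nm^2x^{2a+2}$ tend to zero for small $c$. So does the advantage.

**A better representation gives a test.** Run the algorithm on the first $n$ instances. Suppose its output has rank $r$ and $B(F)\ge B^\star+\varepsilon$. By (10), some coordinate satisfies $|\langle F_i,\eta^\perp\rangle|\ge\varepsilon/(2\sqrt r)$.

Let $f_i$ be $F_i$ clipped at $\pm8\sqrt r/\varepsilon$. Since $\|F_i\|=1$ and $|\eta^\perp|\le2$, clipping changes the inner product by at most $\varepsilon/(4\sqrt r)$.

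Let $\tilde X$ be $X$ with its outside coordinates resampled. On the other $n$ instances, average

$$\sum_i\big(f_i(X^{(1)})-f_i(\tilde X^{(1)})\big)\big(f_i(X^{(2)})-f_i(\tilde X^{(2)})\big).$$

Under $\mathbb Q$, its mean is zero. Under $\mathbb P$, its mean is $\sum_i\|f_i^\perp\|_T^2$, which is at least $\varepsilon^2/(16r)$ by (1). The summand is bounded by $d^{o(1)}$, so Hoeffding's inequality separates the two means. This proves (ii).

**Statistical queries.** If $T$ is Hilbert–Schmidt, the pair has a square-integrable density relative to the product Gaussian law. Write it as $p_0+\Delta_{U_\perp}$, where $p_0$ is the density under $\mathbb Q$. By (A) and (B), every Hermite term of $\Delta_{U_\perp}$ has total outside degree at least $\min(2a+2,b+1)=b+1$. Hence

$$|\langle\Delta_{U_\perp},\Delta_{U_\perp'}\rangle|=O(\rho^{b+1}),\qquad |\langle\eta^\perp_{U_\perp},\eta^\perp_{U_\perp'}\rangle|\le\rho .$$

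For small $c>0$, concentration on the sphere gives $e^{d^c}$ frames with $\rho\le\rho_0:=d^{-1/2+c}$ for every pair, and $\rho_0^{b+1}=o(1/n)$.

Answer all queries according to $p_0$. By Lemma A.1, for all but polynomially many of these frames, the answers are valid and $\|\Pi_F\eta^\perp\|^2\le2r\rho_0=o(1)$. Inequality (10) now gives (iii). ∎
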